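\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\pih}{\widehat{\pi}}
\newcommand{\ph}{\widehat{p}}
\newcommand{\Vm}{V_{\max}}

\title{A Short Proof of the PAC Guarantee\\ for the Certainty-Equivalence Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The certainty-equivalence method (CEM) for reinforcement learning estimates an unknown MDP from sampled transitions and returns an optimal policy for the estimate. \citet{KSG} proved a PAC guarantee for CEM on non-stationary MDPs, assuming only that the total return is bounded. Their proof decomposes the estimate into deterministic ``worlds'' and counts batches of these worlds.

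We give (1) a new proof of their theorem, with the same assumptions and constants. Its core is a backward induction whose step is one application of the triangle inequality in $L^{N}$, where $N$ is the number of samples per transition. The same ingredients yield (2) a sharper bound, in which $|S|H\log|A|$ is replaced by $H\log(|S||A|)$, and (3) a short proof of their theorem for stationary MDPs, with a smaller sample size.
\end{abstract}

\section{Introduction}

An agent that has sampled transitions from an unknown Markov Decision Problem (MDP) $M$ can form the empirical model $\Mh$, whose transition probabilities are the observed frequencies, and adopt a policy $\pih$ that is optimal for $\Mh$. This is the \textit{certainty-equivalence} method (CEM), also called the plug-in method. How many samples does it need before $\pih$ is within $\epsilon$ of optimal on $M$, with probability $1-\delta$?

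Most answers go through Bernstein's inequality and the variance of the return \citep{Azar,AKY,Li}. \citet{KSG} take a different route. Their main theorem concerns a non-stationary MDP with states $S$, actions $A$, horizon $H$, and returns in $[0,\Vm]$. It states that
\[
N=\left\lceil \frac{2\Vm^{2}}{\epsilon^{2}}\ln\frac{|S||A|^{|S|H}}{\delta}\right\rceil
\]
samples for each (state, action, time-step) triple suffice. To prove it, they introduce $N^{|S||A|H}$ deterministic worlds and show by two inductions that each world is unbiased and that the worlds average to $\Mh$. They then group the worlds into batches, count the batches, and apply a Hoeffding inequality for dependent random variables.

\subsection{Contribution}

We show that the theorem can be read directly from the Bellman equation of $\Mh$.

\subsubsection{Short proof for non-stationary MDPs}
We measure the \textit{exponential} of an empirical value in the $L^{N}$ norm. In this norm, an empirical Bellman backup turns exactly into an average under the true transition probabilities. The triangle inequality then carries a bound from each time step to the preceding one (Lemma~\ref{lem:main}). Hoeffding's lemma for a single bounded random variable, Markov's inequality, and a union bound finish the proof (Theorem~\ref{thm:ns}). No auxiliary MDP, coupling, or count of batches is needed.

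\subsubsection{Sharper bound for non-stationary MDPs}
A variant of the argument avoids the union bound over policies (Theorem~\ref{thm:sharp}). Its sample complexity is $O\big(\frac{|S||A|H^{3}}{\epsilon^{2}}(H\log(|S||A|)+\log\frac1\delta)\big)$, which implies both the bound of \citet{KSG} and the otherwise incomparable bound of \citet{Li}.

\subsubsection{Short proof for stationary MDPs}
\citet{KSG} also treat discounted stationary MDPs, where worlds that reuse a sample are biased and need separate handling. We recover this result without the term in the sample size that pays for the bias, and without a factor of $\ln(4\Vm/\epsilon)$ (Theorem~\ref{thm:s}).

\medskip
We do not revisit the lower bound that \citet{KSG} give as a separate contribution. Section~\ref{sec:ps} fixes the problem and Section~\ref{sec:rw} discusses earlier work. The complete proof of the main theorem occupies Sections~\ref{sec:moments} and~\ref{sec:pac}.

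\section{PAC RL: Problem Statement}
\label{sec:ps}

Our setting is that of \citet{KSG}.

\subsection{Markov Decision Problems}

An MDP $M=(S,A,T,R,H,\gamma)$ has finite sets of states and actions, a horizon $H$, and a discount factor $\gamma\in[0,1]$, with $\gamma<1$ if $H=\infty$. Write $[H]=\{0,1,\dots,H-1\}$. Action $a$ in state $s$ at step $t$ earns a known real reward $R(s,a,t)$, and the next state has distribution $T_{s,a,t}$. For a distribution $p$ on $S$ and a function $f:S\to\mathbb{R}$, we write $pf=\sum_{s'}p(s')f(s')$. Exponentials and logarithms of functions are taken pointwise.

A policy is a map $\pi:S\times[H]\to A$. We write $\E^{\pi}_{s,t}$ for expectation over a trajectory of $M$ that starts from $s$ at step $t$ and follows $\pi$. Its states and rewards are denoted $s^{k}$ and $r^{k}$. The value function $V^{\pi}(s,t)=\E^{\pi}_{s,t}\big[\sum_{k\ge t}\gamma^{k-t}r^{k}\big]$ satisfies
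\[
V^{\pi}(s,t)=R(s,a,t)+\gamma\,T_{s,a,t}V^{\pi}(\cdot,t+1),\qquad a=\pi(s,t),
\]
with $V^{\pi}(\cdot,H)=0$ when $H$ is finite. We fix an optimal policy $\pi^{\star}$, whose value function is $V^{\star}$. Values in $\Mh$ carry the subscript $\Mh$.

The only assumption on rewards is that the \textit{return} $G=\sum_{t\in[H]}\gamma^{t}r^{t}$ lies in $[0,\Vm]$ almost surely, under every policy and from every state at step $0$ \citep[cf.][]{JA}. Individual rewards and partial sums may be large or negative. When comparing with other bounds, we take $\Vm\le\min\{H,\frac{1}{1-\gamma}\}$.

\subsection{Learning Algorithms}

A generative model answers each query $(s,a,t)$ with an independent draw from $T_{s,a,t}$. Let $\epsilon\in(0,\Vm)$ and $\delta\in(0,1)$. A policy $\pi$ is \textit{$\epsilon$-optimal} if $V^{\pi}(s,0)\ge V^{\star}(s,0)-\epsilon$ for all $s\in S$. An algorithm is \textit{$(\epsilon,\delta)$-PAC} if, on every MDP, its output is $\epsilon$-optimal with probability at least $1-\delta$. Its \textit{sample complexity} is the total number of queries. An unadorned $\E$ or $\mathbb{P}$ refers to the randomness of the samples.

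\section{Related Work}
\label{sec:rw}

We first review sample-complexity bounds, and then the origins of the ideas we use.

\subsection{PAC RL with a Generative Model}

For discounted stationary MDPs with rewards in $[0,1]$, \citet{Azar} and \citet{AKY} analyse CEM over restricted ranges of $\epsilon$. \citet{Li} cover the full range with a perturbed version of CEM, and \citet{ZC24} do so without perturbation. Recently \citet{ZC26} obtained the sharp bound $O\big(\frac{|S||A|}{(1-\gamma)^{3}\epsilon^{2}}\log\frac{|S||A|}{\delta}\big)$. For rewards in $[0,1]$ and $\Vm=\frac{1}{1-\gamma}$, this is of smaller order than our stationary bound. The interest of ours lies in its brevity and its weaker assumption on rewards.

For non-stationary MDPs with rewards in $[0,1]$, \citet{Li} bound the sample complexity of CEM by $O\big(\frac{|S||A|H^{4}}{\epsilon^{2}}\log\frac{|S||A|H}{\delta}\big)$; see also the monograph of \citet[Section 3.5]{Mono}. Here the coefficient of $\log\frac1\delta$ is $H$ times that of \citet{KSG}. For bounded total reward, \citet{Ren} give nearly horizon-free bounds for plug-in estimates in time-homogeneous MDPs. These results do not yield the theorem of \citet{KSG}, and we know of no earlier proof of it other than theirs.

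\subsection{Averaging and Exponential Moments}

The worlds of \citet{KSG} are adapted from the trajectory trees of \citet{KMN}, and their concentration step is the averaging argument of \citet[Section 5]{Hoeffding}. The inequality in our Lemma~\ref{lem:main} is implicit in that argument; what we add is its direct proof. Our closing union bound is the one used in both of those RL papers. In a related vein, \citet{GO} use the Rao--Blackwell theorem to show that the maximum likelihood value estimator is the best unbiased one in acyclic Markov reward processes.

The multiplicative recursion for exponential moments of the return comes from risk-sensitive control \citep{HM}, and is called the exponential Bellman equation by \citet{Fei}. We use it only as a tool of analysis. The independence of the samples at step $t$ from the empirical values at step $t+1$ is standard in finite-horizon analyses \citep[for example][]{Li}.

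\section{Non-Stationary MDPs}
\label{sec:ns}

Throughout this section, $H$ is finite.

\subsection{Certainty-Equivalence: CEM-NS Algorithm}

CEM-NS draws $N$ samples for every $(s,a,t)\in S\times A\times[H]$. Let $\widehat{T}_{s,a,t}$ be their empirical distribution, and let $\Mh=(S,A,\widehat{T},R,H,\gamma)$. The algorithm solves $\Mh$ by dynamic programming and returns an optimal policy $\pih$. Ties may be broken in any way.

\subsection{Exponential Moments of Empirical Values}
\label{sec:moments}

We use two elementary facts. First, let $\ph$ be the empirical distribution of $N$ independent draws $x_{1},\dots,x_{N}$ from $p$. For any fixed $f:S\to\mathbb{R}$,
\begin{equation}
\label{eq:product}
\E\big[e^{N\ph f}\big]=\E\Big[\prod_{i=1}^{N}e^{f(x_{i})}\Big]=\big(p\,e^{f}\big)^{N}.
\end{equation}
The second fact is Hoeffding's lemma \citep[Section 4]{Hoeffding}: a random variable $Y\in[0,\Vm]$ with mean $\mu$ satisfies
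\begin{equation}
\label{eq:hoeffding}
\E\big[e^{\lambda Y}\big]\le e^{\lambda\mu+\lambda^{2}\Vm^{2}/8}\qquad\text{for all }\lambda\in\mathbb{R}.
\end{equation}

Write $\|Z\|_{N}=(\E|Z|^{N})^{1/N}$. The next lemma says that the exponential moments of an empirical value are no larger than those of an average of $N$ independent returns.

\begin{lemma}[Exponential moments of empirical values]
\label{lem:main}
For every fixed policy $\pi$, state $s$, and $\lambda\in\mathbb{R}$,
\[
\Big\|e^{\lambda V^{\pi}_{\Mh}(s,0)}\Big\|_{N}\le \E^{\pi}_{s,0}\big[e^{\lambda G}\big].
\]
\end{lemma}

\begin{proof}
Define
\[
v_{t}(s)=\lambda\gamma^{t}V^{\pi}_{\Mh}(s,t),\qquad
u_{t}(s)=\E^{\pi}_{s,t}\Big[e^{\lambda\sum_{k=t}^{H-1}\gamma^{k}r^{k}}\Big].
\]
We show by backward induction on $t$ that $\|e^{v_{t}(s)}\|_{N}\le u_{t}(s)$ for all $s$. The case $t=0$ is the lemma. At $t=H$, both sides equal $1$.

For $t<H$, put $a=\pi(s,t)$, $p=T_{s,a,t}$, $\ph=\widehat{T}_{s,a,t}$, and $\rho=\lambda\gamma^{t}R(s,a,t)$. Then $v_{t}(s)=\rho+\ph\,v_{t+1}$ and $u_{t}(s)=e^{\rho}\,p\,u_{t+1}$. The function $v_{t+1}$ depends only on samples for steps after $t$, so it is independent of $\ph$. Conditioning on $v_{t+1}$ and applying \eqref{eq:product} gives the first equality in
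\[
\big\|e^{v_{t}(s)}\big\|_{N}
=e^{\rho}\,\Big\|\sum_{s'}p(s')\,e^{v_{t+1}(s')}\Big\|_{N}
\le e^{\rho}\sum_{s'}p(s')\,\big\|e^{v_{t+1}(s')}\big\|_{N}
\le e^{\rho}\,p\,u_{t+1}=u_{t}(s).
\]
The two inequalities are the triangle inequality and the induction hypothesis.
\end{proof}

The values $v_{t+1}(s')$ at different states $s'$ share samples, and so are dependent. This is the dependence that batches of worlds were designed to overcome. The triangle inequality holds regardless of it.

\subsection{PAC Guarantee}
\label{sec:pac}

We can now prove the main theorem of \citet[Theorem 6]{KSG}.

\begin{theorem}[Sample complexity of CEM-NS]
\label{thm:ns}
CEM-NS is $(\epsilon,\delta)$-PAC whenever
\[
N\ge\frac{2\Vm^{2}}{\epsilon^{2}}\ln\frac{|S||A|^{|S|H}}{\delta}.
\]
\end{theorem}

\begin{proof}
Fix $\pi$ and $s$, and let $D=V^{\pi}_{\Mh}(s,0)-V^{\pi}(s,0)$. Lemma~\ref{lem:main} and \eqref{eq:hoeffding}, applied to $G$, give $\E[e^{N\lambda D}]\le e^{N\lambda^{2}\Vm^{2}/8}$. By Markov's inequality with $\lambda=\pm2\epsilon/\Vm^{2}$, for either sign,
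\[
\mathbb{P}\{\pm D\ge\epsilon/2\}
\le e^{-N|\lambda|\epsilon/2+N\lambda^{2}\Vm^{2}/8}
=e^{-N\epsilon^{2}/(2\Vm^{2})}
\le\frac{\delta}{|S||A|^{|S|H}}.
\]
Use the minus sign for $\pi^{\star}$ and the plus sign for every other policy. There are $|S||A|^{|S|H}$ pairs $(s,\pi)$, so with probability at least $1-\delta$ none of these deviations occurs. In that case either $\pih=\pi^{\star}$ or, for every $s$,
\[
V^{\pih}(s,0)>V^{\pih}_{\Mh}(s,0)-\frac{\epsilon}{2}
\ge V^{\pi^{\star}}_{\Mh}(s,0)-\frac{\epsilon}{2}
>V^{\star}(s,0)-\epsilon.\qedhere
\]
\end{proof}

\subsection{Removing the Union Bound over Policies}

The proof of the main theorem is complete, and nothing in it depends on what follows. If we apply \eqref{eq:product} to the \textit{optimal} value function of $\Mh$, we obtain a stronger statement.

\begin{theorem}[Sharper sample complexity of CEM-NS]
\label{thm:sharp}
CEM-NS is $(\epsilon,\delta)$-PAC whenever
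\[
N\ge\frac{2\Vm^{2}}{\epsilon^{2}}\ln\frac{2(|S||A|)^{H}}{\delta}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. If $|S|=1$ or $|A|=1$, then $\pih$ is always optimal. Otherwise $2\le|S|\le|A|^{|S|-1}$, so $2(|S||A|)^{H}\le|S||A|^{|S|H}$, and Theorem~\ref{thm:sharp} never asks for more samples than Theorem~\ref{thm:ns}. Summing over the $|S||A|H$ triples, the sample complexity is
\[
O\left(\frac{|S||A|H\,\Vm^{2}}{\epsilon^{2}}\Big(H\log(|S||A|)+\log\frac1\delta\Big)\right).
\]
For $\Vm\le H$, this is also at most the order of the bound of \citet{Li}.

\section{Stationary MDPs}
\label{sec:s}

Now let $H=\infty$ and $\gamma<1$, and let $T$ and $R$ be independent of the time step. Policies, including $\pi^{\star}$, are maps $S\to A$.

\subsection{Certainty-Equivalence: CEM-S Algorithm}

CEM-S draws $N$ samples for every $(s,a)$, forms the stationary empirical model $\Mh$, and returns an optimal policy $\pih:S\to A$ for it. \citet[Theorem 11]{KSG} prove that it is $(\epsilon,\delta)$-PAC with
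\begin{equation}
\label{eq:oldN}
N=\overline{H}\max\left(\left\lceil\frac{32\Vm^{2}}{\epsilon^{2}}\ln\frac{|S||A|^{|S|}}{\delta}\right\rceil,
\left\lceil\frac{8|S||A|(\overline{H}-1)\Vm}{\epsilon}\right\rceil\right),
\qquad
\overline{H}=\left\lceil\frac{\ln(4\Vm/\epsilon)}{1-\gamma}\right\rceil.
\end{equation}

\subsection{Comparison over One Effective Horizon}

The same samples now serve every time step, so empirical values are no longer independent of $\widehat{T}$. We therefore apply \eqref{eq:product} to non-random functions, namely the logarithms of the true exponential moments. Like \citet{KSG}, we work over a finite horizon, but $h=\lceil\frac{1}{1-\gamma}\rceil$ steps are enough for us. Note that $\gamma^{h}\le e^{-1}<\frac12$.

\begin{lemma}[Error of a fixed policy]
\label{lem:s}
Fix $\pi:S\to A$, $\lambda\in\mathbb{R}$, and $\eta\in(0,1)$. Let $\Delta=\max_{s}\lambda\big(V^{\pi}_{\Mh}(s)-V^{\pi}(s)\big)$. With probability at least $1-\eta$,
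\[
(1-\gamma^{h})\,\Delta\le\frac{\lambda^{2}\Vm^{2}}{8}+\frac{h}{N}\ln\frac{|S|}{\eta}.
\]
\end{lemma}

\begin{proof}
Let $P$ and $\widehat{P}$ be the transition matrices of $\pi$ in $M$ and $\Mh$, and let $R^{\pi}(s)=R(s,\pi(s))$. Define non-random functions on $S$ by
\[
w_{h}=\lambda\gamma^{h}V^{\pi},\qquad
w_{t}=\lambda\gamma^{t}R^{\pi}+\ln\big(Pe^{w_{t+1}}\big)\quad\text{for }0\le t<h.
\]
Unrolling gives $e^{w_{0}(s)}=\E^{\pi}_{s,0}[e^{\lambda Y}]$, where $Y=\sum_{t<h}\gamma^{t}r^{t}+\gamma^{h}V^{\pi}(s^{h})$. Since $Y$ is the conditional expectation of $G$ given $s^{0},\dots,s^{h}$, it lies in $[0,\Vm]$ and has mean $V^{\pi}(s)$. Hence $w_{0}\le\lambda V^{\pi}+\lambda^{2}\Vm^{2}/8$ by \eqref{eq:hoeffding}.

Let $\xi_{t}=\max_{s}\big(\widehat{P}w_{t+1}-\ln(Pe^{w_{t+1}})\big)(s)$ and $\Xi=\sum_{t<h}\xi_{t}$. Bounding the maximum of exponentials by their sum, \eqref{eq:product} gives $\E[e^{N\xi_{t}}]\le|S|$. By convexity, $\E[e^{N\Xi/h}]\le\frac1h\sum_{t<h}\E[e^{N\xi_{t}}]\le|S|$. By Markov's inequality, $\Xi\le\frac hN\ln\frac{|S|}{\eta}$ with probability at least $1-\eta$.

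Finally, the functions $v_{t}=\lambda\gamma^{t}V^{\pi}_{\Mh}$ satisfy $v_{t}=\lambda\gamma^{t}R^{\pi}+\widehat{P}v_{t+1}$. Therefore $v_{t}-w_{t}\le\widehat{P}(v_{t+1}-w_{t+1})+\xi_{t}$ at every state. Since $\widehat{P}$ is stochastic and $\max_{s}(v_{h}-w_{h})(s)=\gamma^{h}\Delta$, iteration gives $v_{0}-w_{0}\le\gamma^{h}\Delta+\Xi$. Adding the bound on $w_{0}$ and maximising over states, we obtain $\Delta\le\gamma^{h}\Delta+\Xi+\lambda^{2}\Vm^{2}/8$.
\end{proof}

\begin{theorem}[Sample complexity of CEM-S]
\label{thm:s}
CEM-S is $(\epsilon,\delta)$-PAC whenever
\[
N\ge\frac{8h\Vm^{2}}{\epsilon^{2}}\ln\frac{|S||A|^{|S|}}{\delta}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:s} to each of the $|A|^{|S|}$ policies with $\eta=\delta/|A|^{|S|}$. Take $\lambda=-\epsilon/\Vm^{2}$ for $\pi^{\star}$, and $\lambda=\epsilon/\Vm^{2}$ for the others. With probability at least $1-\delta$, every policy has $(1-\gamma^{h})\Delta\le\epsilon^{2}/(4\Vm^{2})$, and hence $\Delta\le|\lambda|\epsilon/2$. Then either $\pih=\pi^{\star}$ or, at every state,
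\[
V^{\pih}\ge V^{\pih}_{\Mh}-\frac{\epsilon}{2}\ge V^{\pi^{\star}}_{\Mh}-\frac{\epsilon}{2}\ge V^{\star}-\epsilon.\qedhere
\]
\end{proof}

Since $\epsilon<\Vm$, we have $\overline{H}\ge h$. The first term of \eqref{eq:oldN} alone therefore exceeds our requirement, and the stationary theorem of \citet{KSG} follows.

\section{Conclusion}

The PAC guarantee of \citet{KSG} for non-stationary MDPs rests on one observation: in the $L^{N}$ norm, the exponentiated empirical value is dominated by the solution of the true exponential Bellman equation. The identity \eqref{eq:product} behind this observation also sharpens their bounds in both the non-stationary and stationary settings.

Two questions remain. (1) Is the factor $\log(|S||A|)$ multiplying $H$ in Theorem~\ref{thm:sharp} necessary? (2) Can an equally short argument remove the union bound over policies from Theorem~\ref{thm:s}, and so recover the rate of \citet{ZC26} when only the return is bounded?

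\appendix
\section{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

Fix $\lambda=\pm2\epsilon/\Vm^{2}$ and put $v_{t}=\lambda\gamma^{t}V^{\star}_{\Mh}(\cdot,t)$, so that $v_{H}=0$. Define
\[
\xi_{t}=\max_{s,a}\Big(\widehat{T}_{s,a,t}\,v_{t+1}-\ln\big(T_{s,a,t}\,e^{v_{t+1}}\big)\Big),
\qquad \Xi=\sum_{t\in[H]}\xi_{t}.
\]
Condition on the samples for steps after $t$. This fixes $v_{t+1}$ and $\xi_{t+1},\dots,\xi_{H-1}$. Bounding the maximum of exponentials by their sum and applying \eqref{eq:product}, we find that $e^{N\xi_{t}}$ has conditional expectation at most $|S||A|$. Integrating out the samples for steps $0,1,\dots,H-1$, in this order, gives $\E[e^{N\Xi}]\le(|S||A|)^{H}$. By Markov's inequality, with probability at least $1-\delta$ we have, for both signs of $\lambda$,
\begin{equation}
\label{eq:Xi}
\Xi\le\frac1N\ln\frac{2(|S||A|)^{H}}{\delta}\le\frac{\epsilon^{2}}{2\Vm^{2}}.
\end{equation}

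Fix any samples for which \eqref{eq:Xi} holds for both signs. The rest of the argument is deterministic. Take $\pi=\pih$ if $\lambda>0$, and $\pi=\pi^{\star}$ if $\lambda<0$. For $a=\pi(s,t)$, the Bellman optimality equation of $\Mh$ gives
\[
v_{t}(s)\le\lambda\gamma^{t}R(s,a,t)+\widehat{T}_{s,a,t}\,v_{t+1}.
\]
Indeed, for $\lambda>0$ equality holds, because $\pih$ picks a maximising action. For $\lambda<0$ the inequality holds for every action, because multiplication by $\lambda\gamma^{t}\le0$ reverses order. By the definition of $\xi_{t}$,
\[
e^{v_{t}(s)}\le e^{\xi_{t}}\,e^{\lambda\gamma^{t}R(s,a,t)}\,T_{s,a,t}\,e^{v_{t+1}}.
\]
Unrolling this inequality from $t=0$ to $t=H$ yields $e^{v_{0}(s)}\le e^{\Xi}\,\E^{\pi}_{s,0}[e^{\lambda G}]$. By \eqref{eq:hoeffding} and \eqref{eq:Xi},
\[
\lambda\big(V^{\star}_{\Mh}(s,0)-V^{\pi}(s,0)\big)
\le\Xi+\frac{\lambda^{2}\Vm^{2}}{8}
\le\frac{\epsilon^{2}}{\Vm^{2}}=\frac{|\lambda|\epsilon}{2}.
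\]
The two signs of $\lambda$ together give, for every $s$,
\[
V^{\star}(s,0)-\frac{\epsilon}{2}\le V^{\star}_{\Mh}(s,0)\le V^{\pih}(s,0)+\frac{\epsilon}{2}.
\]
Hence $\pih$ is $\epsilon$-optimal. \qed

\end{document}
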